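\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}[1]{\phi^{[#1]}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Margin-Free Criterion for Finite Determination of Maximal Admissible Robust Positive Invariant Sets of Generic Polytopic Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
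We study when the maximal admissible robust positive invariant (MARPI) set of a stable linear system with polytopic parametric and additive uncertainties is reached in finitely many iterations. Known guarantees require a positive margin between the minimal RPI set and the constraints. We give a necessary and sufficient condition that requires no margin. It applies to almost every choice of the vertex matrices, provided the origin is not a vertex of the disturbance set. Each constraint touched by the minimal set must have an essentially unique, eventually periodic worst-case scenario, and the matrix product over one period must pass an eigenvector sign test. If the scenarios are of this kind and are optimal by a uniform gap, but the test fails, we find the iteration count for a vanishing margin up to an additive constant. It is governed by a subdominant eigenvalue. Without genericity, we prove that finite determination at zero margin is equivalent to a margin-independent iteration bound, and that it is undecidable.
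\end{abstract}

\section{Introduction}
Robust positive invariant (RPI) sets certify that an uncertain system will respect its constraints forever. The largest such set, the maximal admissible RPI (MARPI) set, is the natural terminal set in robust model predictive control \cite{blanchini}. It is an infinite intersection of backward reachable sets, and the usual algorithms terminate only if finitely many of these sets suffice. This property is called finite determination.

Finite determination was established for linear time-invariant (LTI) systems in \cite{gilbert}, with additive disturbances in \cite{kolmanovsky}, and with polytopic parameters in \cite{pluymers}. Iteration bounds for undisturbed LTI systems appear in \cite{ossareh}. Dey and Bhasin \cite{dey} treat both uncertainties under quadratic stability. They show that the MARPI set is non-empty iff a margin $f_{\min}$ between the minimal RPI (mRPI) set and the constraints is nonnegative. Their Theorem~3 asserts finite determination under the same condition. Its proof uses $\ln f_{\min}$ and so covers $f_{\min}>0$; for $f_{\min}=0$ the assertion is false (Section~\ref{sec:ex}). Quadratic stability is weakened to exponential stability in \cite{athanasopoulos}, for constrained switching, and in the recent work of Wang and Axehill \cite{wang}, for general linear difference inclusions. The guarantees and iteration bounds in both works assume a positive margin. The exact stopping tests in \cite{wang} recognize termination when it occurs, but do not say for which systems it occurs. For LTI systems, zero margin corresponds to the critical disturbance scaling of \cite{darup}, that is, to the largest disturbance that the constraints can tolerate.

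In this paper, we replace the margin assumption by conditions that are necessary and sufficient. We assume only exponential stability and polytopic data, together with the restrictions listed next. Theorem~\ref{th:all} reduces finite determination to the halfspaces that touch the mRPI set, and shows that it is equivalent to an iteration bound that is uniform in the margin. Theorem~\ref{th:main}, the main result, characterizes it by periodicity of the worst case and a sign test on eigenvectors. It holds for almost all vertex matrices when the origin is not a vertex of the disturbance set, and then for all constraint bounds with $f_{\min}\ge0$. For the same systems, under periodicity and a gap condition, Theorem~\ref{th:rate} gives the exact growth of the iteration count when the sign test fails. Its leading constant is strictly smaller than that of the known bounds, and the number of halfspaces is only logarithmic in the inverse margin. Theorem~\ref{th:undec} shows that, over all rational data, finite determination is undecidable even for two vertex matrices that are Euclidean contractions.

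Several ingredients have precedents. Lemma~\ref{le:cone} is a version, for several generators and a nondegenerate spectrum, of the eigenvalue tests for reachability with positive controls \cite{evans,benvenuti}. Eventually periodic sequences also arise in the study of self-affine sets with polytopic hulls \cite{kirat}. Theorem~\ref{th:main} is similar in form to the termination criterion for the invariant polytope algorithm \cite{guglielmi}, which concerns the joint spectral radius and involves neither disturbances nor constraints.

\textit{Notations and Definitions:} The symbols $\oplus$, $\otimes$ and $\conv$ stand for the Minkowski sum, the Kronecker product and the convex hull. We write $\mathbb{I}_1^L=\{1,\dots,L\}$, $\one$ for a vector of ones, $e_1$ for a first unit vector and $\rho(\cdot)$ for the spectral radius. For a row vector $g$, $h_{\mathbf P}(g)=\max_{x\in\mathbf P}gx$. Given a norm $\|\cdot\|$ with closed unit ball $\bB$, rows carry the dual norm and matrices the induced norm. The cone generated by a set consists of the finite nonnegative combinations of its elements. Eigenvectors are right eigenvectors unless stated otherwise, and ``almost every'' refers to Lebesgue measure.

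\section{Problem Formulation}
As in \cite{dey}, a fixed feedback $u_t=Kx_t$ is applied to $x_{t+1}=A_tx_t+B_tu_t+d_t$, and the state and input constraints are merged. This gives
\begin{gather}
x_{t+1}=\phi_tx_t+d_t,\qquad \phi_t\in\Phi,\quad d_t\in\bD,\label{eq:sys}\\
x_t\in\bS_0\triangleq\{x\in\mathbb R^n\mid F_0x\le f_0\},\label{eq:con}
\end{gather}
where $\Phi=\conv\{\ph1,\dots,\ph L\}$. The sets $\bD$ and $\bS_0$ are non-empty bounded polyhedra, $\mathbf V$ is the vertex set of $\bD$, and zero rows of $F_0$ have been deleted. We assume that the joint spectral radius of the $\ph i$ is less than one. Equivalently \cite{jungers}, there are a norm and $\lambda\in(0,1)$ with
\begin{equation}
\|\ph i\|\le\lambda\qquad\forall i\in\mathbb I_1^L.\label{eq:stab}
\end{equation}
Quadratic stability is the case of an ellipsoidal norm.

A set $\mathbf P$ is RPI if $\phi\mathbf P\oplus\bD\subseteq\mathbf P$ for all $\phi\in\Phi$. For $\eps\in[0,1]$, let $\bO_k(\eps)$ be the set of initial states from which every trajectory satisfies $F_0x_t\le f_0+\eps\one$ for $0\le t\le k$. The MARPI set for these relaxed constraints and its determination index are
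\begin{gather*}
\bS(\eps)\triangleq\bigcap_{k\ge0}\bO_k(\eps),\\
N(\eps)\triangleq\inf\{k\mid\bO_k(\eps)=\bS(\eps)\}.
\end{gather*}
We abbreviate $\bO_k=\bO_k(0)$ and $\bS=\bS(0)$. It is standard that $N(\eps)\le k$ iff $\bO_k(\eps)=\bO_{k+1}(\eps)$ \cite[Thm.~3]{wang}.

The \emph{objective} is to characterize when a non-empty $\bS$ is finitely determined, i.e., $N(0)<\infty$, and to describe $N(\eps)$ as $\eps\to0$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on all the data except $\eps$.

\section{Reformulation of the Objective}
We first name the individual halfspaces. A \emph{label} of depth $|a|=k\ge0$ is a tuple $a=(j,i_0,\dots,i_{k-1})$, where $j$ indexes a row of $F_0$ and $i_t\in\mathbb I_1^L$. Appending $i$ to $a$ gives the label $ai$. Let $c_j$ and $b_j$ be the $j$th rows of $F_0$ and $f_0$, and set
\[
c_{ai}\triangleq c_a\ph i,\qquad b_{ai}\triangleq b_a-h_{\bD}(c_a).
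\]
The vertex recursion of \cite[Lemma~1]{dey} then reads
\[
\bO_k(\eps)=\{x\mid c_ax\le b_a+\eps\ \text{ whenever }|a|\le k\}.
\]

Let $\bM$ be the closed convex hull of the mRPI set \cite{kouramas}. It is the fixed point of the map $\mathbf P\mapsto\conv(\bigcup_i\ph i\mathbf P)\oplus\bD$, which is a contraction on non-empty compact convex sets in the Hausdorff metric. Thus $\bM$ is RPI and lies in every non-empty closed convex RPI set, and $h\triangleq h_{\bM}$ satisfies
\begin{equation}
h(g)=h_{\bD}(g)+\max_ih(g\ph i).\label{eq:bell}
\end{equation}
Define the slack $s_a\triangleq b_a-h(c_a)$ and the margin $f_{\min}\triangleq\min_js_j$. Then $\bS\ne\emptyset$ iff $\bM\subseteq\bS_0$ iff $f_{\min}\ge0$, as in \cite[Thm.~2]{dey}. \emph{We assume $f_{\min}\ge0$ from now on.} A problem with margin $\eps\in(0,1]$ is the relaxation by $\eps\one$ of a problem with zero margin, so $N(\eps)$ also describes problems with a small positive margin.

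For $d\in\mathbf V$ and $i\in\mathbb I_1^L$, define the loss
\[
\ell(g;d,i)\triangleq h(g)-gd-h(g\ph i).
\]
By \eqref{eq:bell}, the loss is nonnegative, and for each $g$ it vanishes for some pair $(d,i)$. Moreover,
\begin{equation}
s_{ai}=s_a+\min_{d\in\mathbf V}\ell(c_a;d,i)\ge s_a\ge0.\label{eq:slack}
\end{equation}
A label, and in particular a row $j$, is \emph{tight} if its slack is zero. For every label and every $\delta>0$,
\begin{equation}
c_ax-b_a\le\delta\|c_a\|-s_a\qquad\forall x\in\bM\oplus\delta\bB.\label{eq:basic}
\end{equation}
Let $R$ be the diameter of $\bO_0(1)$, so that $\bO_0(1)\subseteq\bM\oplus R\bB$. Since $\|c_a\|\le\lambda^{|a|}\max_j\|c_j\|$, taking $\delta=R$ gives
\begin{equation}
N(\eps)\le\frac{\ln(1/\eps)}{\ln(1/\lambda)}+O(1),\label{eq:known}
\end{equation}
which is the known type of bound \cite{dey,athanasopoulos}.

Next we describe the uncertainty sequences behind the tight labels. A \emph{scenario} is a sequence $\sigma=(d_t,i_t)_{t\ge0}$ in $\mathbf V\times\mathbb I_1^L$, where $t$ counts steps into the past. It produces the state
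\[
z(\sigma)\triangleq\sum_{t\ge0}\ph{i_0}\cdots\ph{i_{t-1}}d_t\in\bM .
\]
Let $\sigma^t$ denote $\sigma$ with its first $t$ pairs removed. With $g^{(t)}=g\ph{i_0}\cdots\ph{i_{t-1}}$, a telescoping sum gives
\begin{equation}
h(g)-gz(\sigma)=\sum_{t\ge0}\ell(g^{(t)};d_t,i_t).\label{eq:tele}
\end{equation}
We call $\sigma$ a \emph{worst case} for $g$ if $gz(\sigma)=h(g)$, i.e., if all these losses vanish. Any finite sequence of zero-loss pairs extends to a worst case. By \eqref{eq:slack}, the label $(j,i_0,\dots,i_{k-1})$ is therefore tight iff row $j$ is tight and $i_0,\dots,i_{k-1}$ are the first matrix indices of a worst case for $c_j$.

The following lemma shows that it suffices to test for termination near $\bM$.

\begin{lemma}\label{le:local}
Let $\eps\in[0,1]$ and $\delta\in(0,R]$. If $\bO_k(\eps)\cap(\bM\oplus\delta\bB)\subseteq\bO_{k+1}(\eps)$, then
\begin{equation}
N(\eps)\le k+\left\lceil\frac{\ln(R/\delta)}{\ln(1/\lambda)}\right\rceil.\label{eq:index}
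\end{equation}
\end{lemma}
\begin{proof}
The set $\bM\oplus\delta\bB$ is RPI by \eqref{eq:stab}, and successors of points of $\bO_{k+1}(\eps)$ lie in $\bO_k(\eps)$. Hence $\mathbf W=\bO_k(\eps)\cap(\bM\oplus\delta\bB)$ is RPI, and $\mathbf W\subseteq\bS(\eps)$. Let $T$ be the ceiling in \eqref{eq:index}. A trajectory from $\bO_{k+T}(\eps)$ satisfies the relaxed constraints up to time $T$. At that time it lies in $\bO_k(\eps)$ and in $\bM\oplus\lambda^TR\bB$, and hence in $\mathbf W$.
\end{proof}

\section{Finite Determination of the MARPI Set}
Let $\bT_k$ be the intersection of the halfspaces $c_ax\le b_a$ over the tight labels with $|a|\le k$. If no label is tight, $\bT_k=\mathbb R^n$.

\begin{theo}\label{th:all}
The following are equivalent.

\emph{(a)} $\bS$ is finitely determined.

\emph{(b)} $\bT_k=\bT_{k+1}$ for some $k$.

\emph{(c)} $\sup_{0<\eps\le1}N(\eps)<\infty$.

\noindent If they fail, then $N(\eps)\to\infty$ as $\eps\to0$. If they fail and $F_0$, $f_0$, $\mathbf V$ and the $\ph i$ are rational, then $N(\eps)=\Theta(\ln(1/\eps))$.
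\end{theo}
\begin{proof}
(a)$\Rightarrow$(b). Let $\bS=\bO_k$, and let $a$ be tight with $|a|=k+1$. By Farkas' lemma, there are $\alpha_u\ge0$, indexed by the labels with $|u|\le k$, such that $c_a=\sum\alpha_uc_u$ and $\sum\alpha_ub_u\le b_a$. Sublinearity of $h$ gives
\[
b_a=h(c_a)\le\sum\alpha_uh(c_u)\le b_a-\sum\alpha_us_u .
\]
So only tight labels have $\alpha_u>0$, and $c_ax\le b_a$ holds on $\bT_k$.

(b)$\Rightarrow$(a). Choose $\delta\in(0,R]$ with $\delta\|c_a\|\le s_a$ for the finitely many non-tight labels of depth $k+1$. A point of $\bO_k\cap(\bM\oplus\delta\bB)$ satisfies their inequalities by \eqref{eq:basic}, and the tight ones by (b). Lemma~\ref{le:local} applies.

(a)$\Rightarrow$(c). Let $\bS=\bO_k$. By Hoffman's bound \cite{hoffman}, the distance to a non-empty polyhedron is at most a constant $\kappa$ times the largest violation of its defining inequalities. Thus $\bO_k(\eps)\subseteq\bS\oplus\kappa\eps\bB$, and $c_ax\le b_a+\kappa\eps\|c_a\|$ on $\bO_k(\eps)$ for all $a$. Beyond a depth that does not depend on $\eps$, we have $\kappa\|c_a\|\le1$. This proves (c).

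(c)$\Rightarrow$(a). If $N(\eps_m)\le k$ along some positive sequence $\eps_m\to0$, then $\bO_k=\bigcap_m\bO_k(\eps_m)=\bigcap_m\bS(\eps_m)=\bS$. This also proves that $N(\eps)\to\infty$ when (a) fails.

Finally, let (a) fail and let $Q\ge2$ be a common denominator of the data. For every $k$, some vertex $x$ of $\bO_k$ violates an inequality of depth $k+1$. For $|a|\le k+1$, both $Q^{k+2}c_a$ and $Q^{k+2}b_a$ are integral, and the $c_a$ are uniformly bounded. By Cramer's rule, the entries of $x$ have a common denominator of at most $CQ^{n(k+2)}$, with $C$ independent of $k$. The violation is therefore at least $C^{-1}Q^{-(n+1)(k+2)}$. For any smaller $\eps$ we get $x\in\bO_k(\eps)\setminus\bS(\eps)$, and so $N(\eps)>k$. The matching upper bound is \eqref{eq:known}.
\end{proof}

If $f_{\min}>0$, then (b) holds with $k=0$, and we recover the positive-margin theorem. We now determine which systems satisfy (b) when $f_{\min}=0$. The first obstruction is a lack of periodicity.

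\begin{lemma}\label{le:per}
Suppose that $\bS_0$ contains a non-empty RPI polytope $\mathbf P$. Let $j$ be a tight row and $\sigma$ a worst case for $c_j$. Then, for every $m$, some eventually periodic worst case for $c_j$ has the same first $m$ pairs as $\sigma$.
\end{lemma}
\begin{proof}
The points $z_t=z(\sigma^t)$ lie in $\bM\subseteq\mathbf P$. Let $\bQ_t$ be the smallest face of $\mathbf P$ containing $z_t$. The affine map $\Gamma_t(x)=\ph{i_t}x+d_t$ sends $\mathbf P$ into $\mathbf P$ and $z_{t+1}$ to $z_t$. Hence $\mathbf P\cap\Gamma_t^{-1}(\bQ_t)$ is a face of $\mathbf P$ containing $z_{t+1}$, so that $\Gamma_t(\bQ_{t+1})\subseteq\bQ_t$. Also, $c_jx\le b_j$ on $\mathbf P$ and $c_jz_0=h(c_j)=b_j$. Thus $c_jx=h(c_j)$ on all of $\bQ_0$.

Since $\mathbf P$ has finitely many faces, $\bQ_t=\bQ_{t'}$ for some $m\le t<t'$. Let $\tilde\sigma$ consist of the first $t$ pairs of $\sigma$, followed by the pairs numbered $t,\dots,t'-1$ repeated forever. The contraction $\Gamma_t\circ\dots\circ\Gamma_{t'-1}$ maps $\bQ_t$ into itself, so its fixed point $z(\tilde\sigma^t)$ lies in $\bQ_t$. Applying $\Gamma_0\circ\dots\circ\Gamma_{t-1}$ gives $z(\tilde\sigma)\in\bQ_0$. Hence $\tilde\sigma$ is a worst case for $c_j$.
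\end{proof}

To obtain an exact criterion, we exclude some algebraic coincidences. A \emph{product} means a product of one or more of the $\ph i$. The system is \emph{regular} if the following hold for every row $j$.

\begin{itemize}
\item[(R1)] If two eventually periodic scenarios $\sigma,\sigma'$ differ in an entry other than $d_0$, then $c_jz(\sigma)\ne c_jz(\sigma')$.
\item[(R2)] Every product has simple nonzero eigenvalues, and none of its real eigenvalues has the same modulus as another of its eigenvalues.
\item[(R3)] For every label $a$ starting with $j$ and every complex eigenvector $y$ of a product, $c_ay\ne0$.
\end{itemize}
Regularity does not involve $f_0$, so it is compatible with zero margin.

\begin{lemma}\label{le:gen}
Fix any $F_0$ without zero rows and any polytope $\bD$ with $0\notin\mathbf V$. Almost every tuple $(\ph1,\dots,\ph L)$ with joint spectral radius less than one gives a regular system.
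\end{lemma}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

The periodicity condition is the following.
\begin{itemize}
\item[(P)] For each tight row $j$, the worst case $\sigma_j$ for $c_j$ is unique apart from its entry $d_0$, and it is eventually periodic.
\end{itemize}
Assume (P). Each tight row $j$ then has exactly one tight label $a(j,t)$ of each depth $t$. A \emph{limit scenario} is a periodic scenario $\tau$ that equals $\sigma_j^t$ for some tight $j$ and some $t\ge1$. There are finitely many of them. If $\tau=(d_t,i_t)_{t\ge0}$ has least period $p_\tau$, put
\[
\Pi_\tau\triangleq\ph{i_0}\cdots\ph{i_{p_\tau-1}} .
\]

Call a label $a$ \emph{active at $\tau$} if $c_az(\tau)=b_a$. Since $c_az(\tau)\le h(c_a)\le b_a$, this means that $a$ is tight and $\tau$ is a worst case for $c_a$. By \eqref{eq:tele}, $a(j,t)$ is thus active at $\tau$ iff the first $t$ pairs of $\sigma_j$, followed by $\tau$, form a worst case for $c_j$. For $t\ge1$, uniqueness makes this equivalent to $\sigma_j^t=\tau$. The same is true for $t=0$ if, for the $\tau$ at hand, we choose $\sigma_j=\tau$ whenever $\tau$ is a worst case for $c_j$.

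The depths at which row $j$ is active at $\tau$, if there are any, therefore form a progression $t_j,t_j+p_\tau,\dots$. Let $J_\tau$ be the set of rows for which there are such depths, and let $g_j=c_{a(j,t_j)}$; the dependence of $t_j$ and $g_j$ on $\tau$ is suppressed. The relaxed inequalities of the labels active at $\tau$ are exactly
\begin{equation}
g_j\Pi_\tau^m\bigl(x-z(\tau)\bigr)\le\eps,\qquad j\in J_\tau,\ m\ge0,\label{eq:active}
\end{equation}
and they have depths $t_j+mp_\tau$. All but finitely many tight labels are active at some limit scenario.

We call an eigenvalue $\mu$ of $\Pi_\tau$ \emph{one-sided} if $\mu>0$ and it has a real eigenvector $y$ with $g_jy>0$ for all $j\in J_\tau$. The next lemma uses the same term for a general operator and a finite family of functionals.

\begin{lemma}\label{le:cone}
Let $\Pi$ be an operator on a nonzero finite-dimensional real space, with spectrum as in (R2). Let $(g_j)$ be a non-empty finite family of linear functionals, none of which vanishes at a complex eigenvector of $\Pi$. Then, for some $\kappa\ge1$ and all $j$ and $m\ge0$,
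\begin{equation}
\kappa^{-1}\rho(\Pi)^m\le\|g_j\Pi^m\|\le\kappa\rho(\Pi)^m .\label{eq:growth}
\end{equation}
The cone generated by all the $g_j\Pi^m$ is generated by finitely many of them iff $\Pi$ has no one-sided eigenvalue smaller than $\rho(\Pi)$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~B.
\end{proof}

\begin{theo}\label{th:main}
Let the system be regular and let $f_{\min}\ge0$. Then $\bS$ is finitely determined iff

\emph{(a)} condition (P) holds, and

\emph{(b)} for no limit scenario $\tau$ does $\Pi_\tau$ have a one-sided eigenvalue smaller than $\rho(\Pi_\tau)$.

\noindent If (a) fails, then $\bS_0$ contains no non-empty RPI polytope at all.
\end{theo}
\begin{proof}
Suppose that $\bS_0$ contains a non-empty RPI polytope, and let $j$ be tight. If two worst cases for $c_j$ differed in an entry other than $d_0$, Lemma~\ref{le:per} would give two eventually periodic ones that differ in the same entry. Both would have the value $h(c_j)$, contrary to (R1). The worst case is thus unique apart from $d_0$, and by Lemma~\ref{le:per} it is eventually periodic. This proves the last assertion and the necessity of (a).

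Now let $\bS=\bO_k$, and let $\tau$ be a limit scenario. Each row $g_j\Pi_\tau^m$ attains its maximum over $\bS$ at $z(\tau)\in\bM\subseteq\bS$. By linear programming duality, it is a nonnegative combination of the rows of depth at most $k$ that are active at $\tau$. Lemma~\ref{le:cone} applies by (R2) and (R3), and gives (b).

Conversely, assume (a) and (b). By Lemma~\ref{le:cone}, there is a $k$ such that, for every $\tau$, the cone of the rows active at $\tau$ is generated by those of depth at most $k$. Increase $k$ so that every tight label $a$ of depth $k+1$ is active at some $\tau$. Then $c_a=\sum\alpha_uc_u$, where $\alpha_u\ge0$, $|u|\le k$ and each $u$ is active at that $\tau$. Evaluation at $z(\tau)$ gives $b_a=\sum\alpha_ub_u$. Hence $\bT_k=\bT_{k+1}$, and Theorem~\ref{th:all} completes the proof.
\end{proof}

Both conditions are vacuous if $f_{\min}>0$. When a single row is tight, the sign test involves only the spectrum. For LTI systems, the periodicity condition can be read from the spectrum as well.

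\begin{coro}\label{co:one}
Suppose that exactly one row is tight.

\emph{(a)} For a regular system, $\bS$ is finitely determined iff (P) holds and no $\Pi_\tau$ has an eigenvalue in the open interval $(0,\rho(\Pi_\tau))$.

\emph{(b)} Let $L=1$, $|\mathbf V|\ge2$ and $0\notin\mathbf V$. For Schur matrices $\phi$ outside a null set that depends only on $F_0$ and $\bD$, the set $\bS$ is finitely determined iff either $\rho(\phi)$ is the only positive eigenvalue of $\phi$, or $-\rho(\phi)$ is its only real eigenvalue.
\end{coro}
\begin{proof}
(a) Each $J_\tau$ has one element, so every positive eigenvalue is one-sided by (R3).

(b) Besides regularity, require for all rows $j$ and all distinct $d,d'\in\mathbf V$ that $c_j\phi^t(d-d')\ne0$ for $t\ge1$, and that $(\phi,d-d')$ is controllable. This removes countably many proper algebraic sets. Let $c$ be the tight row. In a worst case, $d_t$ maximizes $c\phi^td$ over $\mathbf V$, so it is unique for $t\ge1$.

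Suppose that this sequence has period $p$ from index $t$ on, and take $d'\in\mathbf V\setminus\{d_t\}$. The numbers $c\phi^{t+pm}(d_t-d')$, $m\ge0$, are nonnegative. They equal $\sum_\nu\alpha_\nu\nu^{pm}$, summed over the eigenvalues of $\phi$. Here the $\nu^p$ are distinct by (R2), and every $\alpha_\nu\ne0$ by (R3) and controllability. A power series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem). Hence $\nu^p=\rho(\phi)^p$ for some $\nu$. This $\nu$ is real, since otherwise $\nu^p=\bar\nu^p$ would contradict (R2).

Conversely, let $\nu=\pm\rho(\phi)$ be an eigenvalue. By (R2) and (R3), $c\phi^t/\nu^t$ tends to a left eigenvector. By controllability, this eigenvector takes distinct values on $\mathbf V$. So (P) holds, with least eventual period $1$ if $\nu>0$ and $2$ if $\nu<0$. Now apply (a) to $\Pi_\tau=\phi$ or $\phi^2$. The positive eigenvalues of $\phi^2$ are the squares of the real eigenvalues of $\phi$.
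\end{proof}

\section{Cost of Computing the MARPI Set}
If the conditions of Theorem~\ref{th:main} hold, then $N(\eps)$ is bounded. We now compute its growth when (P) holds but the sign test fails. We need the worst cases to be optimal by a uniform gap.
\begin{itemize}
\item[(G)] There is $\gamma>0$ with $\ell(c_{a(j,t)};d,i)\ge\gamma\|c_{a(j,t)}\|$ for all tight $j$, all $t\ge1$, and all $(d,i)$ other than the pair numbered $t$ in $\sigma_j$.
\end{itemize}
Section~\ref{sec:ex} exhibits open sets of vertex matrices satisfying (P) and (G).

\begin{theo}\label{th:rate}
Let the system be regular with $f_{\min}=0$. Suppose that (P) and (G) hold and that condition (b) of Theorem~\ref{th:main} fails. Let $\mu_*$ be the largest value of $\mu^{1/p_\tau}$ over all limit scenarios $\tau$ and all one-sided eigenvalues $\mu<\rho(\Pi_\tau)$ of $\Pi_\tau$. Then, as $\eps\to0$,
\begin{equation}
N(\eps)=\frac{\ln(1/\eps)}{\ln(1/\mu_*)}+O(1),\label{eq:rate}
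\end{equation}
and $\bS(\eps)$ is an intersection of $O(\ln(1/\eps))$ halfspaces.
\end{theo}
\begin{proof}
\emph{Step 1: uniform slacks.} For a non-tight label $a$, let $a'$ be its shortest non-tight prefix. If $|a'|\ge2$, then \eqref{eq:slack}, (G) and \eqref{eq:stab} give $s_{a'}\ge\gamma\|c_{a'}\|$. Only finitely many $a'$ have smaller depth. Hence there is $\delta\in(0,R]$ such that every non-tight label satisfies
\begin{equation}
s_a\ge s_{a'}\ge\delta\|c_{a'}\|\ge\delta\lambda^{-(|a|-|a'|)}\|c_a\|.\label{eq:gap1}
\end{equation}
After decreasing $\delta$, we also have, for every $\tau$,
\begin{equation}
b_a-c_az(\tau)\ge\delta\|c_a\|\quad\text{if $a$ is not active at $\tau$}.\label{eq:gap2}
\end{equation}
For non-tight labels, this follows from \eqref{eq:gap1}. Labels of depth zero are finite in number. It remains to treat $a=a(j,t)$ with $t\ge1$ and $\sigma_j^t\ne\tau$. There are finitely many scenarios $\sigma_j^t$, so the first index $r$ at which $\sigma_j^t$ and $\tau$ differ is uniformly bounded. By \eqref{eq:tele} and (G), the left side of \eqref{eq:gap2} is at least $\gamma\|c_{a(j,t+r)}\|$. This is at least a fixed multiple of $\|c_a\|$, because the $\ph i$ are invertible by (R2).

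\emph{Step 2: upper bound.} Fix $\tau$ and write $\Pi=\Pi_\tau$. Let $\mu$ be its largest one-sided eigenvalue below $\rho(\Pi)$. Split $\mathbb R^n$ into the real invariant subspaces $\bE_1$ and $\bE_2$ belonging to the eigenvalues of modulus greater than $\mu$ and at most $\mu$, respectively. If there is no such $\mu$, take $\bE_1=\mathbb R^n$ and $\bE_2=\{0\}$.

Apply Lemma~\ref{le:cone} on $\bE_1$. It gives an $r$ such that, on $\bE_1$, every $g_j\Pi^m$ is a nonnegative combination of the $g_{j'}\Pi^{m'}$ with $m'\le r$. By Carath\'eodory's theorem, the functionals used can be taken linearly independent on $\bE_1$. There are finitely many such selections, so the sum of the coefficients is at most a constant times $\|g_j\Pi^m\|$. Choose $r'\ge r$ so that this sum is at most $1/4$ for all $m\ge r'$.

For $x\in\bO_0(1)$, write $x-z(\tau)=\xi_1+\xi_2$ with $\xi_1\in\bE_1$ and $\xi_2\in\bE_2$. As $\Pi$ is diagonalizable over $\mathbb C$, we have $|g_j\Pi^m\xi_2|\le C\mu^m$, with $C$ independent of $x$, $j$ and $m$. Let $m_1\ge0$ be the least integer with $C\mu^{m_1}\le\eps/2$, and take $m_1=0$ if $\bE_2=\{0\}$. Suppose that $x$ satisfies \eqref{eq:active} for all $m\le m_1+r'$. Then $g_j\Pi^{m'}(\Pi^{m_1}\xi_1)\le3\eps/2$ for all $j\in J_\tau$ and $m'\le r$. Consequently, for $m\ge r'$,
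\[
g_j\Pi^{m_1+m}(\xi_1+\xi_2)\le\frac14\cdot\frac{3\eps}2+\frac\eps2<\eps .
\]
So $x$ satisfies all of \eqref{eq:active}.

The depths used are at most $p_\tau m_1+O(1)$. Take the maximum over $\tau$, and include the finitely many tight labels that are active at no $\tau$. We obtain $k\le\ln(1/\eps)/\ln(1/\mu_*)+O(1)$ such that the relaxed inequalities of all tight labels hold on $\bO_k(\eps)$. Those of the non-tight labels hold on $\bM\oplus\delta\bB$, by \eqref{eq:basic} and \eqref{eq:gap1}. Since $\delta$ does not depend on $\eps$, Lemma~\ref{le:local} gives $N(\eps)\le k+O(1)$.

\emph{Step 3: lower bound.} Choose $\tau$ and $\mu$ attaining $\mu_*$, and write $\Pi=\Pi_\tau$ and $\rho=\rho(\Pi)$. Let $y$ be an eigenvector for $\mu$ with $\|y\|=\delta/2$ and $0<\beta\le g_jy\le\beta'$ for all $j\in J_\tau$. With $\kappa$ from \eqref{eq:growth}, put $\eta=\min\{\delta/2,\beta/\kappa\}$. Since $\mu<\rho$, we can fix $r$ with
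\[
\theta\triangleq\eta\rho^r/\kappa-\beta'\mu^r>0 .
\]
Fix $j_0\in J_\tau$. Given $m\ge0$, choose a unit vector $v$ with $g_{j_0}\Pi^{m+r}v=\|g_{j_0}\Pi^{m+r}\|$, and let
\[
x=z(\tau)-y+\eta(\mu/\rho)^mv .
\]
As $\|x-z(\tau)\|\le\delta$, \eqref{eq:gap2} gives $c_ax\le b_a$ for every label that is not active at $\tau$. For $m'\le m$,
\[
g_j\Pi^{m'}(x-z(\tau))\le-\beta\mu^{m'}+\kappa\eta(\mu/\rho)^m\rho^{m'}\le0 .
\]
Hence $x\in\bO_{mp_\tau}$. On the other hand, \eqref{eq:growth} gives $g_{j_0}\Pi^{m+r}(x-z(\tau))\ge\theta\mu^m$. Therefore $N(\eps)>mp_\tau$ whenever $\theta\mu^m>\eps$, which proves \eqref{eq:rate}.

\emph{Step 4: number of halfspaces.} Fix $r_1\ge1$ with $\delta\lambda^{-r_1}\ge R$. By \eqref{eq:basic} and \eqref{eq:gap1}, a non-tight label with $|a|-|a'|\ge r_1$ is redundant given the inequalities of depth zero. Each remaining label of depth $t\ge r_1$ has a tight prefix of depth $t-r_1$. So each row of $F_0$ contributes at most $L^{r_1}$ remaining labels per depth, and only depths up to $N(\eps)$ are needed.
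\end{proof}

\begin{remark}
Since $\rho(\Pi_\tau)^{1/p_\tau}$ is at most the joint spectral radius, $\mu_*$ is strictly smaller than that radius. Thus \eqref{eq:rate} improves the leading constant of \eqref{eq:known} for every choice of norm. For $L\ge2$, the description in \cite{dey} has on the order of $L^{N(\eps)}$ rows before redundancy removal, which is a power of $1/\eps$.
\end{remark}

For arbitrary systems, termination cannot be predicted by any algorithm.

\begin{theo}\label{th:undec}
It is undecidable whether $\bS$ is finitely determined, even for rational data with $L=2$, $n=247$, $\|\ph i\|_2\le1/2$, $f_{\min}=0$, and the origin in the interiors of $\bD$ and $\bS_0$. Consequently, no computable function of the data bounds $N(0)$ on all instances where it is finite.
\end{theo}
\begin{proof}
The proof is given in Appendix~C.
\end{proof}

\begin{remark}
In the systems constructed in that proof, every switching sequence belongs to a worst case for the tight row, and yet some of them are finitely determined. So Theorem~\ref{th:main} is false without the regularity assumption.
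\end{remark}

\section{Illustrative Examples}\label{sec:ex}
\emph{Example 1: non-emptiness is not enough.} Let $\ph1=\diag(1/2,1/4)$, $\ph2=0$, $\bD=[-1,1]^2$ and
\[
\bS_0=\{x\mid\|x\|_\infty\le3,\ x_{(1)}+x_{(2)}\le10/3\}.
\]
With $B_t=0$ and $K=0$, these data meet the assumptions of \cite{dey}. Here $\bM=[-2,2]\times[-4/3,4/3]$, so $f_{\min}=0$ and $\bS\ne\emptyset$. The box $\|x\|_\infty\le3$ is RPI, and labels that use $\ph2$ impose no restriction. With $\xi=x-(2,4/3)^\intercal$, the remaining inequality of depth $t$ is
\[
2^{-t}\xi_{(1)}+4^{-t}\xi_{(2)}\le0 .
\]
The point with $\xi=(2^{-k},-1)^\intercal$ lies in $\bO_k\setminus\bO_{k+1}$ for every $k$. Thus \cite[Thm.~3]{dey} fails at zero margin.

\emph{Example 2: both outcomes have positive measure.} Let $\bD=[-1,1]^n$. Consider the open set of tuples for which $\ph1$ has positive entries, $\rho(\ph1)<1$, and $|\ph i|<\ph1$ entrywise for $i\ge2$. Their joint spectral radius is $\rho(\ph1)$. Let $F_0$ have a row $c$ with positive entries, and choose $f_0$ so that this is the only tight row.

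Put $z=(I-\ph1)^{-1}\one\in\bM$. The box $\{x\mid|x|\le z\}$ is RPI, so $h(g)\le|g|z$, with equality for $g\ge0$. For $g=c(\ph1)^t$, it follows that $\ell(g;\one,1)=0$ and
\[
\ell(g;d,i)\ge g\bigl[(\one-d)+(\ph1-|\ph i|)z\bigr].
\]
The vector in brackets is nonnegative, and it is nonzero unless $(d,i)=(\one,1)$. Since $c$ and $\ph1$ are positive, every entry of $g$ is at least a fixed multiple of $\|g\|$. Hence (P) and (G) hold, with a constant worst case and $\Pi_\tau=\ph1$.

For almost every such tuple, $\bS$ is therefore finitely determined iff $\rho(\ph1)$ is the only positive eigenvalue of $\ph1$. For $n=2$, this says that $\det\ph1<0$. Otherwise \eqref{eq:rate} holds, with $\mu_*$ the second largest positive eigenvalue of $\ph1$. This eigenvalue can be close to zero while $\rho(\ph1)$ is close to one, so the leading constant in \eqref{eq:known} can be too large by an arbitrary factor.

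\section{Conclusion}
The positive-margin guarantees of \cite{dey,athanasopoulos,wang} have been extended to a necessary and sufficient criterion for regular polytopic systems. These include almost all stable systems whose disturbance set has no vertex at the origin. The criterion also determines whether the iteration count stays bounded as the margin vanishes. Under (P) and (G), an unbounded count grows at a rate set by a subdominant eigenvalue. We have not given a procedure that decides (P) for regular systems, nor the exact growth constant when (P) or (G) fails. Both questions are left for future work.

\section*{Appendix}
\subsection{Proof of Lemma \ref{le:gen}}
Conditions (R1)--(R3) comprise countably many requirements. It suffices to show that each one holds outside the zero set of a nonzero polynomial in the entries of the $\ph i$.

(R1). For eventually periodic $\sigma$ and $\sigma'$, summing geometric series shows that $c_j(z(\sigma)-z(\sigma'))$ is a rational function of these entries. Its denominators have the form $\det(I-\Pi)$ for products $\Pi$, and do not vanish under \eqref{eq:stab}. We show that its Taylor series at the origin is nonzero.

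Let $t\ge1$ be the first index with $(i_{t-1},d_t)\ne(i'_{t-1},d'_t)$. There are nonzero scalars $\omega_1,\dots,\omega_L$ with
\[
\Delta\triangleq\omega_{i_{t-1}}d_t-\omega_{i'_{t-1}}d'_t\ne0 .
\]
Indeed, take them equal if $d_t\ne d'_t$, and otherwise take them distinct and use $0\notin\mathbf V$. Choose a column $y$ with $c_jy\ne0$, and a row $w$ with $wy=1$ and $w\Delta\ne0$. At $\ph i=\omega_iyw$, the homogeneous part of degree $t$ of the series equals $\omega_{i_0}\cdots\omega_{i_{t-2}}(c_jy)(w\Delta)\ne0$.

(R2). Let $\nu_1,\dots,\nu_n$ be the eigenvalues of a given product $\Pi$. Consider
\[
\det\Pi\cdot\prod(\nu_k^2-\nu_l\nu_m),
\]
taken over all triples with $(l,m)\ne(k,k)$. This expression is symmetric in the eigenvalues, so it is a polynomial in the entries. It vanishes if an eigenvalue is zero or repeated. It also vanishes if $\nu_k$ is real and $|\nu_k|=|\nu_l|$ with $l\ne k$, since then $\nu_k^2=\nu_l\bar\nu_l$. It is nonzero when every $\ph i$ equals the diagonal matrix of the reciprocals of the first $n$ primes.

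(R3). It suffices that the observability matrix of $(c_a,\Pi)$ has nonzero determinant. Let all the $\ph i$ equal one matrix with distinct positive eigenvalues, whose eigenvectors are not annihilated by $c_j$. The determinant is then a nonzero multiple of a Vandermonde determinant with distinct nodes.

\subsection{Proof of Lemma \ref{le:cone}}
Write $\rho=\rho(\Pi)$, and let $\mathbf G$ be the cone generated by the $g_j\Pi^m$. The upper bound in \eqref{eq:growth} holds because $\Pi$ is diagonalizable over $\mathbb C$. The lower bound follows by evaluation at an eigenvector whose eigenvalue has modulus $\rho$.

Suppose that finitely many $g_j\Pi^m$ generate $\mathbf G$, and let $\mu$ be one-sided with eigenvector $y$. Each generator is positive at $y$. By the triangle inequality, there is $\eta>0$ with $gy\ge\eta\|g\|$ on $\mathbf G$. Thus $\mu^mg_jy\ge\eta\kappa^{-1}\rho^m$ for all $m$, which forces $\mu=\rho$.

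Conversely, suppose that no one-sided eigenvalue is smaller than $\rho$. The closed convex cone
\[
\bC=\{y\mid gy\ge0\ \ \forall g\in\mathbf G\}
\]
satisfies $\Pi\bC\subseteq\bC$, and its dual cone is the closure of $\mathbf G$. The invariant subspace $\bC\cap(-\bC)$ is annihilated by the $g_j$. Its complexification therefore contains no eigenvector, so $\bC$ is pointed. Every nonzero closed convex invariant subcone of $\bC$ contains an eigenvector with a positive eigenvalue. This follows from Brouwer's theorem on a compact base of the subcone, as $\Pi$ is invertible. No $g_j$ vanishes at that eigenvector, so the eigenvalue is one-sided and equals $\rho$.

If $\bC=\{0\}$, then the convex cone $\mathbf G$ is dense in the dual space, and hence equal to it. A basis and its negative are nonnegative combinations of finitely many $g_j\Pi^m$, and these generate $\mathbf G$.

If $\bC\ne\{0\}$, then $\rho$ is an eigenvalue with an eigenvector $y$ such that all $g_jy>0$. It is simple and strictly dominant. Let $w$ be its left eigenvector with $wy=1$. Then
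\begin{equation}
\rho^{-m}g_j\Pi^m\to(g_jy)\,w,\label{eq:lim}
\end{equation}
and so $w\ge0$ on $\bC$. The invariant subcone $\bC\cap\ker w$ contains no eigenvector for $\rho$, so it is $\{0\}$. Hence $w$ is strictly positive on $\bC\setminus\{0\}$. It therefore lies in the interior of the closure of $\mathbf G$, which by convexity is the interior of $\mathbf G$. Take a simplex in $\mathbf G$ with $w$ in its interior. Its vertices lie in a cone generated by finitely many $g_j\Pi^m$. By \eqref{eq:lim}, that cone contains $g_j\Pi^m$ for all $j$ and all large $m$. Adding the finitely many remaining functionals yields a finite generating set.

\subsection{Proof of Theorem \ref{th:undec}}
Given two $9\times9$ integer matrices $X_1,X_2$, it is undecidable whether some product of them has a zero in its upper left corner \cite{cassaigne}. We reduce this problem to finite determination. The Kronecker square, the rank-one matrix and the block encoding used below are standard devices in such reductions; see \cite{cassaigne,blondel}. A word as a subscript denotes the corresponding product, and the empty word gives the identity.

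Define the $82\times82$ matrices $Y_i=\diag(X_i\otimes X_i,1)$ for $i=1,2$, and
\[
u=\begin{bmatrix}2(e_1\otimes e_1)^\intercal&-1\end{bmatrix},\quad
v=\begin{bmatrix}e_1\otimes e_1\\1\end{bmatrix},\quad Y_3=vu .
\]
For a word $w$ over $\{1,2\}$, we have $uY_wv=2(X_w)_{11}^2-1$. This is $-1$ if the corner entry is zero, and positive otherwise.

Let $Z_1=\diag(Y_1,Y_2,Y_3)$, and let $Z_2$ permute the three blocks cyclically. Put $\bar u=\frac12[u\ \ 0\ \ 0]$ and $\bar v=[v^\intercal\ v^\intercal\ v^\intercal]^\intercal$. Each row $\bar uZ_w$ has two zero blocks and one block $\frac12uY_{w'}$, where $w'$ is a word over $\{1,2,3\}$. Every $w'$ occurs in this way, with that block in the first position.

Choose a rational $\eta>0$ such that the induced $1$-norms and $2$-norms of $\eta Z_1$ and $\eta Z_2$ are at most $1/2$. In $\mathbb R^{247}$, set
\begin{gather*}
\ph i=\tfrac12\diag(1,\eta Z_i),\qquad\bD=\{d\mid\|d\|_1\le1\},\\
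c=[1\ \ \bar u],\qquad\bS_0=\{x\mid\|x\|_\infty\le3,\ cx\le2\}.
\end{gather*}
The set $2\bD$ is RPI, so $\bM\subseteq2\bD$. Every scenario with $d_t=e_1$ for all $t$ produces $2e_1\in\bM$. As $\|c\|_\infty=1$, we get $h(c)=2$. So $f_{\min}=0$, and $c$ is the only tight row.

For a word $w$ of length $k$, put $g_w=\eta^k\bar uZ_w$, so that $\|g_w\|_\infty\le2^{-k}$. The label $a$ formed by the row $c$ and the word $w$ has $c_a=2^{-k}[1\ \ g_w]$ and $h_{\bD}(c_a)=2^{-k}$. By induction, $b_a=2^{1-k}=c_a(2e_1)$, so all these labels are tight. Let $x'$ denote the last $246$ entries of $x$, and let $\bH_k=\conv\{g_w\mid|w|\le k\}$. Then
\[
\bT_k=\Bigl\{x\Bigm|x_{(1)}+\max_{g\in\bH_k}gx'\le2\Bigr\}.
\]
By Theorem~\ref{th:all}, $\bS$ is finitely determined iff $\bH_k=\bH_{k+1}$ for some $k$.

Suppose first that no product of $X_1,X_2$ has a zero corner. Splitting a word $w'$ at its letters $3$ writes $uY_{w'}v$ as a product of positive numbers. Thus $g_w\bar v>0$ for all $w$, and no $\bH_k$ contains the origin. If $\bH_k=\bH_{k+1}$, then the compact set $\bH_k$ would be invariant under right multiplication by $\eta Z_1$ and $\eta Z_2$. It would contain all the $g_w$, and hence their limit $0$. So $\bS$ is not finitely determined.

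Suppose next that $(X_{w_0})_{11}=0$. Then $uY_{w_0}Y_3=-u$, so $\bar uZ_{w_1}=-\bar u$ for some word $w_1$. Consequently, $g_{w_1w}$ is a negative multiple of $g_w$ for every $w$. Choose finitely many $g_w$ that span the linear hull $\bE$ of all the $g_w$. For large $k$, the set $\bH_k$ contains these rows and negative multiples of them, and hence a fixed neighbourhood of the origin in $\bE$. Since $\|g_w\|_\infty\le2^{-|w|}$, it follows that $\bH_k=\bH_{k+1}$ for all large $k$. So $\bS$ is finitely determined.

This proves undecidability. A computable bound $k$ on the finite values of $N(0)$ would decide the problem, because $\bO_k=\bO_{k+1}$ can be tested by linear programming.

\end{document}
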